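# Automated Stepsizes Remove Outlying Curvature in Distributed Optimization and Learning

Claude

*Autonomous unpublished manuscript*

Abstract— **Automated stepsizes are meant to escape the limit $1/L$ set by the largest curvature $L$, yet their known guarantees remain polynomial in $L$. We show that stepsizes alone can almost erase this dependence. Suppose that at each point the Hessian eigenvalues lie in $[-\ell,\ell]$, apart from $k$ outliers of size up to $L$ whose eigenvectors may vary. We give a stepsize rule with which gradient descent finds an $\varepsilon$-stationary point from an initial gap $\Delta$ in $O_k(\ell\Delta\varepsilon^{-2}\log^k(L/\ell))$ iterations, in any dimension and without convexity. This order is optimal among deterministic gradient-based rules with bounded moves. Such rules need a power of $L/\ell$ if they also cap the growth of the stepsize. Our rule runs inside unmodified gradient tracking. For strongly convex problems, it gives exact convergence with only polylogarithmic dependence on $L$, without knowledge of any curvature or network constant.**

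## I. Introduction

A network of $m$ agents, each holding a private function $f_i:\mathbb R^n\to\mathbb R$, has to solve

$$\min_{x\in\mathbb R^n} f(x)=\frac1m\sum_{i=1}^m f_i(x).\tag{1}$$

Chen and Wang [1] combined gradient tracking [2] with a local version of the secant stepsize of Malitsky and Mishchenko [3]. They had two aims: to dispense with tuning, and to gain speed from stepsizes that exceed the reciprocal of the global Lipschitz constant. They proved convergence to a neighborhood of the solution and supported the second aim by experiments.

The first aim has since been met. Exact tuning-free convergence is known with line search [4] and without it [5]; see also [6]. For the second aim, the bounds in [5] replace $L$ by the largest curvature on the convex hull of the iterates. A single stiff direction along the trajectory therefore still costs a factor proportional to its curvature. This matters in learning, where Hessians often have a few very large eigenvalues above a moderate bulk [7].

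The same obstacle appears with a single agent. Long steps accelerate gradient descent up to the silver rate [8], [9], and adaptive rules give further gains [10]–[12], but all these bounds are polynomial in $L$. Three works come closest to ours. Kelner et al. [13] nest big and little steps and pay only logarithms of the condition number, provided that $f$ splits into strongly convex terms on fixed orthogonal subspaces. Davis, Drusvyatskiy and Jiang [14] alternate short steps with Polyak steps and converge nearly linearly near minimizers with quartic growth. Doikov, Stich and Jaggi [15] remove the top eigenvalues from the leading term of the nonconvex complexity, but they precondition with eigenvectors of a Lipschitz Hessian.

In this paper, we prove that scalar stepsizes can remove the $k$ largest eigenvalues globally, with no decomposition, convexity, Hessian information or function values. The key is a descent lemma in which a bound $\ell$ on the remaining eigenvalues replaces $L$ (Lemma 5). It yields dimension-free bounds for gradient descent (Theorem 1) and gradient tracking (Theorem 2). With a matching lower bound (Theorem 3), it shows that the complexity of deterministic gradient-based stepsize rules with bounded moves is

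$$\Theta_k\Big(\frac{\ell\Delta}{\varepsilon^2}\,\log^k\frac L\ell\Big)$$

for large $L/\ell$. The classical bound is $L\Delta/\varepsilon^2$. To our knowledge, neither our upper bound nor our lower bound was known even for $k=1$. Theorem 3 also shows that the growth cap in [1] rules out such a guarantee.

We borrow the nesting of scales from [13], and normalized steps with their distance estimate from Shor [16]. The new ingredient is a test on gradient directions that decides when to leave a scale.

*Notation:* $C$ and $c$ denote positive constants that depend only on $k$. We write $\mathbb B(x,r)$ for a closed Euclidean ball, $P_U$ for an orthogonal projector, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. A point is *lower* than another if its value of $f$ is smaller. For $Q\succeq0$, let

$$\sigma_j(Q)=\sum_{i>j}\lambda_i(Q)=\min_{\dim U=j}\operatorname{tr}(P_{U^\perp}Q).$$

This function is concave, monotone, and 1-Lipschitz in the trace norm.

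## II. Problem Statement

The agents mix information through a weight matrix $W=\{w_{ij}\}$.

**Assumption 1:** $W$ is symmetric and doubly stochastic, $\rho=\|W-\frac1m\mathbf 1\mathbf 1^T\|<1$, and every $\nabla f_i$ is $L$-Lipschitz. We put $\tau=1/(1-\rho)$.

We keep the recursion of [1], [2], started from $y_{i,0}=\nabla f_i(x_{i,0})$:

$$\begin{aligned}x_{i,t+1}&=\textstyle\sum_j w_{ij}(x_{j,t}-\eta_{j,t}y_{j,t}),\\ y_{i,t+1}&=\textstyle\sum_j w_{ij}\big(y_{j,t}+\nabla f_j(x_{j,t+1})-\nabla f_j(x_{j,t})\big).\end{aligned}\tag{2}$$

Only the scalars $\eta_{i,t}\ge0$ may be designed. For $m=1$, this is gradient descent. Fix an integer $1\le k<n$.

**Assumption 2:** $f$ is $C^2$ and bounded below, and for some $0<\ell\le L$ and all $x$,

$$-\ell I\preceq\nabla^2f(x)\preceq LI,\qquad \lambda_{k+1}(\nabla^2f(x))\le\ell .$$

This assumption concerns only the average $f$. One example is an $\ell$-smooth loss plus a stiff quadratic penalty for $k$ linear constraints. Another is the soft maximum $M^{-1}\log\sum_{j=0}^k e^{Mg_j}$ of Lipschitz, $\ell$-smooth $C^2$ losses that are bounded below. Its stiff directions change with $x$, and $L$ grows with $M$ while $\ell$ does not.

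Negative outliers cannot be allowed in general, since nonconvex functions of two variables already require polynomially many queries [17]. We will use the lower Hessian bound in the form

$$f(w)\ge f(x)+\langle\nabla f(x),w-x\rangle-\tfrac\ell2\|w-x\|^2.\tag{3}$$

## III. Distributed Stepsize-Automation Algorithm

We first describe a rule for one trajectory. At time $t$ it receives a direction $d_t$ and a number $\xi_t\in[1,3/2]$, and it returns a length $s_t>0$. With $\nu_t=\nabla f(x_t)/\|\nabla f(x_t)\|$, the trajectory obeys

$$x_{t+1}=x_t-s_td_t,\qquad \|d_t\|\le1,\qquad\|d_t-\nu_t\|\le\beta.\tag{4}$$

The choice $d_t=\nu_t$, $\xi_t=1$ gives gradient descent with $\eta_t=s_t/\|\nabla f(x_t)\|$. The extra freedom is needed only on a network.

Let $\theta_0=1/4$ and, for $j\ge1$,

$$\alpha_j=\frac{\theta_{j-1}}{600j},\qquad \phi_j=\alpha_j^{4^j},\qquad\theta_j=\alpha_j\phi_j^2 .$$

Put $b=\sqrt{\theta_k/(8k+8)}$ and $H=4(k+2)(\sqrt{k+1}/b)^{k+1}$. Let $\alpha_*$ be the reciprocal of an integer, with

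$$\alpha_*\le\min\Big\{\alpha_{k+1},\ \frac{\theta_k}{16(k+1)(H+1)}\Big\}.$$

**Algorithm 1** Step lengths (rounds with radii $r_1,r_2,\dots$, specified in Theorem 1)

```
Round(r):  run a guarded Sweep(k+1, r, α_*)

Sweep(j, q, α):
    Q ← 0
    repeat α^(-4) times:
        Q' ← 0
        if j ≥ 2:
            Q' ← Sweep(j−1, q, α^4)
            Zoom(j−1, Q', α^4 q / α_{j−1})
        Q ← Q + α^4 (Q' + d d^T)       (d is the current direction)
        make one step of length α^3 q
    return Q

Zoom(j, Q, q):
    for i = 0, 1, 2, ...:
        run a guarded Sweep(j, 2^(-i) q, α_j)       (a "stage")
```

We call $q$ the *radius* of a sweep. Before every step, the following tests are applied to all active calls, outermost first.

- **(T1)** If a guarded sweep of radius $q$ has displacement $\|\sum s_td_t\|>\xi_tq/4$, the whole round ends. We say that the round *exits* if this sweep is the round itself, and *aborts* if it is a stage.
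- **(T2)** If $\sigma_j(Q+d_td_t^T)\ge\xi_t\theta_j$, then Zoom$(j,Q,\cdot)$ and its subcalls end, and its caller continues.

A round whose outer sweep returns is *complete*. The *points* of a call include its first and last iterates.

Informally, a level-$j$ sweep that fails to travel has found $j$ directions in which the sublevel set is thin. The zoom then shortens the steps until the gradient leaves these directions. A complete round has found $k+1$ such directions, which Assumption 2 forbids unless some gradient is small.

Every level-$j$ sweep has $\alpha\le\alpha_j$ and $q\le r$, and only finitely many pairs $(j,\alpha)$ occur. We fix $0<\beta\le\min\{b,1/(4H+4)\}$ such that $6\beta\alpha^{1-4^j}\le1$ for all these pairs. All constants introduced so far depend only on $k$.

**Algorithm 2** Stepsizes of agent $i$ in (2), with parameters $S,K,\varepsilon$

```
Start a private copy of Algorithm 1.
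for each of S blocks:
    Run K iterations of (2) with η_i = 0.
    Draw ξ uniformly from [1, 3/2], using a seed common to all agents.
    If ‖y_i‖ ≤ ξε, freeze: use η_i = 0 until the S blocks are over.
    If not frozen, give (y_i/‖y_i‖, ξ) to Algorithm 1,
        receive s, and set η_i = s/‖y_i‖.
    Run one iteration of (2).
```

The agents exchange only the vectors in (2). The idle iterations act as repeated consensus steps, as in [18]. The common random thresholds keep the private copies in agreement, a device also used in replicable learning [19].

## IV. Main Results

Assumption 2 and (4) are in force in Lemmas 1–5. Define the *slack* of a sweep as $\omega=(\sum s_t^2)^{1/2}+3\beta\sum s_t$, where the sums include all steps of its subcalls.

**Lemma 1:**

(a) Any Sweep$(j,q,\alpha)$, finished or not, has $\sum s_t\le\alpha^{2-4^j}q$ and $\omega\le2\alpha q\le q/1000$. Its points have diameter at most $q$. If it is guarded, they lie within $q/2$ of its first point.

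(b) If it returns $Q$, then $Q=\sum\pi_td_td_t^T$ over its steps, where $\pi_t\ge0$ and $\sum\pi_t=j$. Moreover, $\sigma_{j-1}(Q)\ge\theta_{j-1}$.

(c) An initial part of a round on which $\|\nabla f(x_t)\|\ge G>0$ has at most $C\log^k(2+Lr/G)$ steps.

*Proof:* (a) We prove the length bound together with $\sum s_t^2\le2\alpha^2q^2$ by induction on $j$. The sweep's own steps have total length $q/\alpha$ and sum of squares $\alpha^2q^2$. This settles $j=1$.

For $j\ge2$, the subcalls of one repetition add at most $(2+\frac83)\alpha^8q^2$ to the squares, and at most $3\alpha^{8-4^j}q$ to the length. Multiplying by $\alpha^{-4}$ and using $\alpha\le1/2400$ proves both bounds. The choice of $\beta$ gives $\omega\le2\alpha q$.

By (T1), a guarded sweep stays within $3q/8+\omega\le q/2$ of its first point. Every other sweep is part of a guarded sweep of the same radius.

(b) The representation follows by induction. Each term $Q'+dd^T$ has $\sigma_{j-1}\ge\theta_{j-1}$, by (T2) if $j\ge2$ and by $\|d\|\ge1/2$ if $j=1$. Concavity passes this bound to the average $Q$.

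(c) Consider a stage of radius $q\le G/(4L)$ starting at $x_a$. Its points satisfy $\|\nu_t-\nu_a\|\le1/4$, so $\langle d_t,\nu_a\rangle\ge1/2$. If it returned, its displacement would be at least $q/(2\alpha_j)$, contradicting (a). Hence each zoom starts at most $C\log(2+Lr/G)$ stages. By induction, a level-$j$ sweep makes at most $C\log^{j-1}(2+Lr/G)$ steps. ■

We say that $x_t$ *faces* a point $w$ if

$$\langle d_t,x_t-w\rangle\ge-3\beta\|x_t-w\|.$$

In a round of radius $r$, the point $x_t$ is *steep* if $\|\nabla f(x_t)\|\ge\ell r/\beta^2$.

**Lemma 2:**

(a) If $f$ is convex, $x_t$ faces every $w$ with $f(w)\le f(x_t)$. In general, a steep $x_t$ faces every $w\in\mathbb B(x_t,r/\beta)$ for which $f(w)\le f(x_t)$ or $\|\nabla f(w)\|\le\beta\|\nabla f(x_t)\|$.

(b) If $x_a,\dots,x_e$ belong to a sweep and $x_a,\dots,x_{e-1}$ face $w$, then $\|x_e-w\|\le\|x_a-w\|+\omega$.

(c) Suppose that Sweep$(j,q,\alpha)$ returns, and that all its points face $w$ and lie within $D\ge q$ of $w$. Then

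$$\sum\pi_t|\langle d_t,x_t-w\rangle|\le2j\alpha D.\tag{5}$$

*Proof:* (a) The convex case is the gradient inequality. For a steep point, $\ell\|x_t-w\|\le\beta\|\nabla f(x_t)\|$. We apply (3) under the first condition, and

$$\langle\nabla f(x_t)-\nabla f(w),x_t-w\rangle\ge-\ell\|x_t-w\|^2$$

under the second. Either way, $\langle\nu_t,x_t-w\rangle\ge-2\beta\|x_t-w\|$, and (4) gives the claim.

(b) With $D_t=\|x_t-w\|$ and $h_t=\langle d_t,x_t-w\rangle$,

$$D_{t+1}^2\le D_t^2-2s_th_t+s_t^2\le(D_t+3\beta s_t)^2+s_t^2.\tag{6}$$

Induction gives $D_e\le(D_a^2+\sum s_t^2)^{1/2}+3\beta\sum s_t$.

(c) Summing the first inequality in (6) and using the diameter bound gives $\sum s_th_t\le qD+\omega^2/2$. Since $|h_t|\le h_t+6\beta D$, we obtain

$$\sum s_t|h_t|\le qD+\omega^2/2+2\omega D\le2qD.$$

The sweep's own steps have $s_t=\alpha^3q$ and $\pi_t=\alpha^4$, so they contribute at most $2\alpha D$ to (5). By induction, the matrices $Q'$ contribute at most $2(j-1)\alpha^4D$. ■

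Call a round *regular* if $f$ is convex or all its points are steep. Every comparison point in Lemmas 3–5 lies within $r/\beta$ of all points of the round. In a regular round, it is therefore faced by every iterate that is not lower than it. In particular, a sweep ends within $\omega$ of its lowest point.

**Lemma 3:** A regular round does not abort.

*Proof:* Consider a call Zoom$(j,Q,\cdot)$ that makes at least one step. Then (T2) has failed, so $\sigma_j(Q)<2\theta_j$. By Lemma 1(b),

$$\lambda_j(Q)=\sigma_{j-1}(Q)-\sigma_j(Q)\ge\lambda:=\theta_{j-1}/2.$$

Let $U$ be spanned by $j$ leading eigenvectors of $Q$, and let $V=U^\perp$.

*Step 1: the directions stay close to $U$.* Let $d$ be the direction of any step inside the zoom. We have $Q+dd^T\succeq\lambda P_U+dd^T$. If $P_Vd\ne0$, the latter matrix has $j-1$ eigenvalues equal to $\lambda$, and two more with product $\lambda\|P_Vd\|^2$ and sum at most 2. Since $d$ failed (T2),

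$$\lambda\|P_Vd\|^2/2\le\lambda_{j+1}(Q+dd^T)<2\theta_j,\qquad\text{so}\qquad\|P_Vd\|\le\phi_j.\tag{7}$$

*Step 2: the sublevel set is thin along $U$.* Fix a stage of radius $q$ with first point $x$. The preceding level-$j$ sweep is either the one that produced $Q$ or the previous stage. In both cases, the product of its radius and its parameter $\alpha$ is at most $2\alpha_jq$. Let $\tilde Q$ be its output and $z$ its lowest point. Then $\|x-z\|\le4\alpha_jq$. We claim that

$$f(w)\le f(z),\quad\|w-z\|\le q\quad\Longrightarrow\quad\|P_U(w-z)\|\le q/20.\tag{8}$$

Apply (5) to $z$ and to $w$, with $D$ equal to once and twice the radius of that sweep, respectively. This gives $\|\tilde Q(w-z)\|\le12j\alpha_jq$. For the first stage, $\tilde Q=Q$, and hence $\lambda\|P_U(w-z)\|\le12j\alpha_jq$.

For a later stage, (7) gives $\|\tilde Q-P_U\tilde QP_U\|\le2j\phi_j$ and $\sigma_j(\tilde Q)\le j\phi_j^2$. By Lemma 1(b) and Weyl's inequality,

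$$\lambda_j(P_U\tilde QP_U)\ge\theta_{j-1}-3j\phi_j\ge\lambda.$$

Hence $\lambda\|P_U(w-z)\|\le14j\alpha_jq$. Since $14j\alpha_j/\lambda<1/20$, (8) holds in both cases.

*Step 3: the stage stays near $z$.* Its points lie within $q$ of $z$ by Lemma 1(a). By (7) and the length bound,

$$\|P_V(x_t-z)\|\le4\alpha_jq+\phi_j\alpha_j^{2-4^j}q\le q/100.$$

By (8), any of its points that is lower than $z$ lies within $0.06q$ of $z$. All its other points face $z$. For any point of the stage, apply Lemma 2(b) from just after the last earlier point lower than $z$, or from $x$ if there is none. This puts the point within $0.06q+2\omega\le q/10$ of $z$. The displacement is therefore below $q/4$, and (T1) does not fire for this stage. ■

The next lemma is the only place where the bound on $\lambda_{k+1}$ is used. Its last step is the classical device of touching a function from below by a paraboloid.

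**Lemma 4:** Suppose that a regular round is complete. Let $z$ be its lowest point, $G$ the least gradient norm at its points, and $\delta=f(z)-\min_{\mathbb B(z,Hr)}f$. Then

$$\Gamma:=\max\{G,\delta/r\}\le(H+1)^2\ell r.$$

*Proof:* Put $D=(H+1)r$, and suppose instead that $\Gamma r>\ell D^2$. Let $w$ minimize $f$ on $\mathbb B(z,Hr)$. Call a step *good* if $|\langle d_t,x_t-w\rangle|\le r/4$. By (5) and the choice of $\alpha_*$, the other steps have total weight at most $\theta_k/2$.

At a good step, $\langle\nu_t,x_t-w\rangle\le r/2$. Thus (3) gives

$$\delta\le f(x_t)-f(w)\le\tfrac r2\|\nabla f(x_t)\|+\tfrac r2\Gamma .$$

Whether $\Gamma$ equals $G$ or $\delta/r$, it follows that $\|\nabla f(x_t)\|\ge\Gamma$ at good steps.

The good part of the returned matrix has $\sigma_k\ge\theta_k/2$ and total weight at most $k+1$. Every subspace of dimension at most $k$ is therefore at distance at least $2b$ from some good $d_t$, and at least $b$ from the corresponding $\nu_t$. We can thus choose good unit gradients $\nu^1,\dots,\nu^{k+1}$, each at distance at least $b$ from the span of its predecessors. Let $E$ be their span.

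The singular values of the matrix with these columns are at most $\sqrt{k+1}$, and their product is at least $b^{k+1}$. Hence

$$\max_i|\langle\nu^i,v\rangle|\ge(b/\sqrt{k+1})^{k+1}\|v\|\qquad(v\in E).$$

Let $h(v)$ be the maximum of the $k+2$ numbers $0,\langle\nu^1,v\rangle,\dots,\langle\nu^{k+1},v\rangle$, and let $\langle p,v\rangle$ be their mean. The maximum exceeds the mean by at least the range divided by $k+2$, so

$$h(v)-\langle p,v\rangle\ge4\|v\|/H\qquad(v\in E).\tag{9}$$

For $\|v\|\le Hr$, we also have

$$f(z+v)-f(z)\ge\Gamma\,(h(v)-2r).\tag{10}$$

Indeed, if $h(v)<r$, the left side is at least $-\delta\ge-\Gamma r$. Otherwise, apply (3) at the good point that attains $h(v)$. That point is within $r$ of $z$ and is not lower than $z$, so the left side is at least $\Gamma(h(v)-r)-\ell D^2/2$.

Now consider, on $\{v\in E:\|v\|\le Hr\}$, the function

$$\Psi(v)=f(z+v)-f(z)-\Gamma\langle p,v\rangle-\frac{\Gamma\|v\|^2}{H^2r}.$$

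It vanishes at $0$. By (9) and (10), it is at least $\Gamma r$ on the boundary, so it has an interior minimum. There the restriction of $\nabla^2f$ to $E$ is at least $2\Gamma/(H^2r)>\ell$. Since $\dim E=k+1$, this contradicts Assumption 2. ■

Individual steps can increase $f$ by a large amount. We therefore measure progress by

$$\Phi_r(x)=\min_{\mathbb B(x,r/100)}f.$$

**Lemma 5 (descent without $L$):** Suppose that a round of radius $r$ leads from $x$ to $x^+$, and let $G$ be the least gradient norm at its points. For every $r'\ge r/2$,

$$\Phi_{r'}(x^+)\le\Phi_r(x)-\frac\beta{10}Gr+\frac{3}{\beta^2}\ell r^2.\tag{11}$$

*Proof:* Let $z$ attain $\Phi_r(x)$. It suffices to find $z^+$ within $r/1000$ of $x^+$ whose value is at most the right side of (11).

If a round exits and all its points face $w$, then Lemma 2(b) gives $r/4<2\|x-w\|+\omega$. Hence

$$\text{in an exiting round, no } w\in\mathbb B(x,r/9)\text{ is faced by all its points.}\tag{12}$$

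First suppose that all points are steep. Since $\beta^{-2}>(H+1)^2$, Lemmas 3 and 4 force the round to exit. Let $z^+$ be its lowest point. By (12) and Lemma 2(a), we have $f>f(z^+)$ and $\|\nabla f\|>\beta G$ throughout $\mathbb B(x,r/9)$. This ball contains $\mathbb B(z,r/10)$. Following the unit-speed steepest descent curve from $z$ for length $r/10$ gives

$$f(z^+)\le f(z)-\beta Gr/10.$$

Otherwise, let $x_a$ be the last point that is not steep, and let $z^+$ be the lowest point from $x_a$ onward. The point $z^+$ faces itself, and all later points face it, so $\|x^+-z^+\|\le\omega$. By (3),

$$f(z^+)\le f(x_a)\le f(z)+2\ell r^2/\beta^2.$$

Since $G<\ell r/\beta^2$, (11) follows. ■

**Theorem 1:** Let Assumption 2 hold and put $\Delta=f(x_0)-\inf f$. Every run of Algorithm 1 that obeys (4) reaches a point with $\|\nabla f(x_t)\|\le\varepsilon$ within $T$ steps, where $T$ is bounded as follows.

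(i) With the constant radius $r=\beta^3\varepsilon/(60\ell)$,

$$T\le C\Big(1+\frac{\ell\Delta}{\varepsilon^2}\Big)\log^k\Big(2+\frac L\ell\Big).\tag{13}$$

(ii) With $r_i=r_1/\sqrt i$ for any $r_1>0$, and with $A=2+(\Delta/r_1+\ell r_1)/\varepsilon$,

$$T\le CA^2\log^2\!A\;\log^k(2+Lr_1/\varepsilon).$$

(iii) Let $f$ be $\mu$-strongly convex, and start from any $r_1>0$. Double the radius after each exit until a round is complete. From then on, halve it after each complete round and keep it after each exit. With $\kappa=\ell/\mu$ and $R=\max\{r_1,\|x_0-x^*\|\}$,

$$T\le C\Big[\log\frac{2R}{r_1}+\kappa\log\Big(2+\frac{\ell R}\varepsilon\Big)\Big]\log^k\Big(2+\frac{LR}\varepsilon\Big).\tag{14}$$

In this case, $s_t\le R$ and $\|x_t-x^*\|\le C\kappa R$ at all times.

*Proof:* By Lemma 1(c), it suffices to bound the radii and the number $I$ of rounds finished while all gradient norms exceed $\varepsilon$.

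(i) By (11), each such round reduces $\Phi_r$ by at least $\beta^4\varepsilon^2/(1200\ell)$. The potential starts at or below $f(x_0)$ and never falls below $\inf f$.

(ii) Summing (11) gives

$$\beta\varepsilon r_1\sqrt I/10\le\Delta+3\ell r_1^2(1+\ln I)/\beta^2.$$

Hence $I\le CA^2\log^2A$.

(iii) All rounds are regular, so none aborts, and all points face $x^*$. In the doubling phase, Lemma 2(b) shows that the round of radius $r$ starts within $R+r/1000$ of $x^*$. By (12), it can exit only if $r\le10R$. Thus all radii are at most $20R$, which gives $s_t\le R$. This phase has at most $C\log(2R/r_1)$ rounds and stays within $2R$ of $x^*$.

Let $u(z)=\sqrt{2(f(z)-f(x^*))/\mu}$, so that $u(z)\ge\|z-x^*\|$. At the lowest point $z$ of a complete round, convexity and Lemma 4 give

$$\frac\mu2u(z)^2\le(H+1)^2\ell r^2\max\Big\{1,\frac{u(z)}{Hr}\Big\}.$$

Since $\kappa\ge1$, this implies $u(z)\le C\kappa r$.

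Next, consider an exiting round of radius $r$ with lowest point $z^+$, and let $z$ be the lowest point of the previous round. By (12), $f>f(z^+)$ on $\mathbb B(z,r/10)$. Moving a distance $r/10$ from $z$ toward $x^*$ gives

$$u(z^+)^2\le u(z)^2\Big(1-\frac r{10u(z)}\Big),\qquad\text{so}\qquad u(z^+)\le u(z)-\frac r{20}.$$

Hence at most $C\kappa$ consecutive exits follow a complete round, and their points lie within $C\kappa R$ of $x^*$. Finally, by Lemma 4, a complete round with all gradient norms above $\varepsilon$ has $r>c\varepsilon/\ell$. There are at most $C\log(2+\ell R/\varepsilon)$ such rounds. ■

The rule in (i) uses $\ell$, just as classical gradient descent uses $L$. The rules in (ii) and (iii) use only the integer $k$.

Restarts turn (iii) into a linear rate. Whenever the gradient norm has halved, restart from the current point $x$ with $r_1=\|\nabla f(x)\|/L_0$, where $L_0\in[\mu,L]$ is any secant quotient of $\nabla f$. By (14), each halving takes at most $C(\ell/\mu)\log^{k+1}(2+L/\mu)$ steps.

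We now return to the network. Let $\tilde{\boldsymbol x}_t$ and $\tilde{\boldsymbol y}_t$ be the stacked deviations from the averages $\bar x_t$ and $\bar y_t$, and set

$$V_t=\|\tilde{\boldsymbol y}_t\|+4L\tau\|\tilde{\boldsymbol x}_t\|.$$

**Lemma 6:** Let Assumption 1 hold.

(a) We have $\|y_{i,t}-\nabla f(\bar x_t)\|\le V_t$. If $\eta_{i,t}\|y_{i,t}\|\le s$ for all $i$, then

$$V_{t+1}\le\Big(1-\frac1{2\tau}\Big)V_t+5L\tau\sqrt m\,s.$$

(b) Suppose that $V_t\le\zeta\varepsilon$ whenever Algorithm 2 draws $\xi$, where $\zeta\le\beta/2$. With probability at least $1-CS\zeta$, all agents make the same decisions. On this event, $\bar x$ follows a run of Algorithm 1 obeying (4), at one step per block, until the agents freeze at the first draw with $\|\nabla f(\bar x)\|\le\xi\varepsilon$.

*Proof:* (a) The first claim follows from $\bar y_t=\frac1m\sum_i\nabla f_i(x_{i,t})$. From (2),

$$\|\tilde{\boldsymbol x}_{t+1}\|\le\rho\|\tilde{\boldsymbol x}_t\|+\sqrt m\,s,\qquad\|\tilde{\boldsymbol y}_{t+1}\|\le\rho\|\tilde{\boldsymbol y}_t\|+L\big(2\|\tilde{\boldsymbol x}_t\|+\sqrt m\,s\big).\tag{15}$$

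Adding these with weights $4L\tau$ and $1$ proves the second claim.

(b) Consider a reference copy of Algorithm 1 that receives $d=\frac1m\sum_iy_i/\|y_i\|$ and freezes when $\|\nabla f(\bar x)\|\le\xi\varepsilon$. While all decisions agree with this copy, $\bar x$ moves by exactly $-sd$ per block. If $\|\nabla f(\bar x)\|>\varepsilon$, each $y_i/\|y_i\|$ is within $2\zeta$ of the unit gradient at $\bar x$. Thus (4) holds.

Each decision compares $\xi$ with one of at most $2k+2$ statistics. These have the form $\|y_i\|/\varepsilon$, $4\|\sum s_td_t\|/q$, or $\sigma_j(Q+dd^T)/\theta_j$. By (a) and Lemma 1(a),(b), every agent's statistics are within $C\zeta$ of the reference values. These values are determined before $\xi$ is drawn. A first disagreement requires $\xi$ to fall within $C\zeta$ of one of them, which has conditional probability at most $C\zeta$ per block. ■

**Theorem 2:** Let Assumptions 1 and 2 hold.

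(i) Let $\Delta=f(\bar x_0)-\inf f$, let $0<p<1$, and put

$$\Lambda=\log\big(2+m\tau L/\ell+\ell\Delta/\varepsilon^2+V_0/\varepsilon+1/p\big).$$

Run Algorithm 2 with the radius of Theorem 1(i), with $S$ one more than the bound (13) rounded up, and with $K=\lceil C\tau\Lambda\rceil$. With probability at least $1-p$, every agent has $\|\nabla f(x_{i,t})\|\le2\varepsilon$ at the end. The number of iterations is at most

$$C\tau\Lambda\Big(1+\frac{\ell\Delta}{\varepsilon^2}\Big)\log^k\Big(2+\frac L\ell\Big).$$

(ii) Let $f$ be $\mu$-strongly convex. In successive epochs $N=2,4,8,\dots$, run Algorithm 2 with $S=N^{2k+3}$, $K=N^{k+3}$ and tolerance $4^{-N}$. Use the radius rule of Theorem 1(iii) with $r_1=2^{-N}$, and truncate step lengths at $2^N$. Then $x_{i,t}\to x^*$ almost surely for every $i$.

Moreover, for each $0<\varepsilon<1$, with probability at least $1-\varepsilon$, we have $\|x_{i,t}-x^*\|\le\varepsilon$ for all $i$ and all

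$$t\ge C\big[(\ell/\mu+\tau)^3+\Lambda^{3k+6}\big].$$

Here $\Lambda=\log(2+m+\tau+L+1/\mu+V_0+\|\bar x_0-x^*\|+1/\varepsilon)$.

*Proof:* (i) Step lengths are at most $\varepsilon/\ell$, so Lemma 6(a) gives $V_t\le V_0+10L\tau^2\sqrt m\,\varepsilon/\ell$ at all times. The idle iterations multiply this bound by at most $e^{-K/(2\tau)}$. Hence Lemma 6(b) applies with $\zeta=\min\{\beta/2,\ p/(CS)\}$. By Theorem 1(i), the agents freeze within $S$ blocks. From then on,

$$\|\nabla f(x_{i,t})\|\le\tfrac32\varepsilon+V_t\le2\varepsilon.$$

(ii) Let $N_0$ be the least power of two with $N_0\ge C\Lambda$ and $N_0^{k+2}\ge C(\kappa+\tau)$, for a sufficiently large $C$. Consider an epoch $N\ge N_0$. Whatever happened earlier, truncation ensures that it starts with

$$\|\bar x-x^*\|\le\|\bar x_0-x^*\|+2N^{2k+3}2^{N/2}\le2^N.$$

Truncation also gives $V_t\le V_0+10L\tau^2\sqrt m\,2^N\le4^N$ throughout the epoch. Since $K\ge10\tau N$, we have $V_t\le32^{-N}$ at every draw.

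Apply Lemma 6(b) with $\zeta=8^{-N}$. Along the reference run, $s_t\le R\le2^N$, so truncation is inactive. By (14), that run needs at most $C\kappa N^{k+1}<S$ steps. With conditional probability at least $1-2^{-N}$, the epoch therefore *succeeds*: it ends with all agents frozen, $\|\bar x-x^*\|\le2\cdot4^{-N}/\mu$, and $V_t\le32^{-N}$.

Suppose that epochs $N/2\ge N_0$ and $N$ both succeed. Then epoch $N$ has $R\le(1+2/\mu)2^{-N}$. Theorem 1(iii) and (15) give

$$\|x_{i,t}-x^*\|\le C(\kappa+\tau\sqrt m)R\le2^{-N/2}$$

throughout that epoch. The failure probabilities over all $N\ge N_0$ sum to at most $2^{1-N_0}\le\varepsilon$. The epochs up to $N_0$ take at most $CN_0^{3k+6}$ iterations, which proves the bound. Almost sure convergence follows from the Borel–Cantelli lemma. ■

The agents in Theorem 2(ii) know none of $L$, $\ell$, $\mu$, $\rho$, $m$ or the target accuracy. They converge to the exact solution, and the global Lipschitz constant appears only inside a logarithm.

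## V. Lower Bounds

We now show that (13) is tight and that capped stepsize growth is incompatible with it. A *$B$-bounded rule* chooses a real $\eta_t$ deterministically from the iterates and gradients seen so far, subject to $|\eta_t|\,\|\nabla f(x_t)\|\le B$. It may know all problem constants.

The rule in Theorem 1(i) is $(\varepsilon/\ell)$-bounded. The rule of [1] is 1-bounded when its bound on the move is also applied to the first step, and it satisfies $\eta_{t+1}\le\sqrt2\,\eta_t$. If all agents share their function, starting point and deterministic rule, then (2) reduces to gradient descent. The next theorem therefore applies on every network in that case.

**Theorem 3:** Let $\ell\Delta/\varepsilon^2\ge43$ and $L/\ell\ge(2+B\ell/\varepsilon)^C$.

(i) For every $B$-bounded rule, there is an $f$ satisfying Assumption 2 and $f(x_0)-\inf f\le\Delta$ such that $\|\nabla f(x_t)\|>\varepsilon$ for all

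$$t<c\,\frac{\ell\Delta}{\varepsilon^2}\log^k\frac L\ell.$$

(ii) Suppose that the rule also satisfies $0\le\eta_{t+1}\le\gamma\eta_t$ for some $\gamma\ge1$. Then, already with one outlier, the same conclusion holds for all

$$t<\Big\lfloor\frac c\gamma\,\frac{\ell\Delta}{\varepsilon^2}\Big(\frac L\ell\Big)^c\Big\rfloor.$$

*Proof:* We hide $k$ nested bisection problems along a one-dimensional instance of the constant-slope type used in [20].

Rescale so that $\ell=\varepsilon=1$, and take $x_0=0$. Coordinates beyond the first $k+1$ are unused. Let $N=\lfloor c\log L\rfloor$ for a small $c$. The hypothesis on $L$ ensures that $N$ is large and $B\le2^N$. Put

$$\zeta=16^{-N},\qquad\delta=\frac{3^{-N}}{15N^k},\qquad J=\lfloor\Delta/43\rfloor.$$

*Step 1: the functions.* Let $a_{k+1}=w_{k+1}=1$. For $j=k,\dots,1$, set

$$a_j=\frac{a_{j+1}}{\zeta w_{j+1}},\qquad w_j=\frac{\zeta w_{j+1}^2}{a_j}.$$

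Thus $a_j\ge1$ and $w_j\le w_{j+1}\le1$. Write the $j$th coordinate of $x$ as $w_ju_j$, and let

$$f(x)=F(u_{k+1})+\sum_{j=1}^ka_jw_j\,h\big(u_j-\psi_j(u_{j+1},\dots,u_{k+1})\big).$$

Here $h\ge0$ is smooth and convex, $h(u)=|u|$ for $|u|\ge\delta$, and $h''\le C/\delta$. We will choose $F$ with $|F''|\le1/2$ and with $F'=-2$ at every query. Each $\psi_j$ will take values in $[-1,1]$, with first and second derivatives bounded by $C/\delta$ and $C/\delta^2$.

The Hessian terms containing $h''$ form a positive semidefinite matrix of rank at most $k$ and norm at most $2^{CN}\le L-1$. The remaining terms have norm at most $1/2+C\zeta/\delta^2\le1$. So the Hessian conditions in Assumption 2 hold.

The derivatives of the shifts $\psi_i$ contribute at most $C\zeta/\delta\le1/2$ to each partial derivative in $x$. At every query, therefore,

$$|\partial_jf-a_jh'(u_j-\psi_j)|\le\tfrac12\quad(j\le k),\qquad|\partial_{k+1}f+2|\le\tfrac12.\tag{16}$$

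In particular, $\|\nabla f\|>1$ at every query. If $|u_j-\psi_j|\ge\delta$ at a query, then $|\eta_t|\le2B/a_j$. The following step then changes $u_{j+1}$ by at most

$$6B\zeta\le\delta/N^k.\tag{17}$$

*Step 2: the adversaries.* For $0\le j\le k$, we define an adversary $\mathcal A_j$ that answers up to $N^j$ consecutive queries. It builds $\psi_1,\dots,\psi_j$ as functions that do not involve $u_{j+1},\dots,u_{k+1}$; in particular, its $\psi_j$ is a constant. The adversary $\mathcal A_0$ lasts one query and builds nothing.

For $j\ge1$, $\mathcal A_j$ starts with $\psi_1=\dots=\psi_{j-1}=0$ and an interval $\mathcal I=[-1,1]$ of candidates for $\psi_j$. A query is a *center* if its coordinate $u_j=e$ is more than $4\delta$ from those of all earlier queries to this adversary. At a center, $\mathcal A_j$ does the following.

1. It removes $(e-5\delta N^k,\ e+5\delta N^k)$ from $\mathcal I$ and keeps the longer remaining interval.
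2. It runs a fresh copy of $\mathcal A_{j-1}$ for $N^{j-1}$ queries, starting with this one.
3. When the copy ends with functions $\psi_i^e$, it adds $\chi((u_j-e)/\delta)\,\psi_i^e$ to $\psi_i$ for each $i<j$.

Here $\chi$ is a fixed smooth function with values in $[0,1]$, equal to 1 on $[-1,1]$ and supported in $[-2,2]$.

At every query, $\mathcal A_j$ reports $h'(u_j-\psi_j)=\pm1$ according to the side of $\mathcal I$ on which $u_j$ lies. When no copy is running, it computes the terms with $i<j$ from the functions already built. When it ends, it stops any running copy and fixes $\psi_j\in\mathcal I$.

There are at most $N$ centers. Each leaves at least a third of $\mathcal I$, because $30\delta N^k=2\cdot3^{-N}$. So $\mathcal I$ stays nonempty. Each query is within $4\delta N^k$ of a current or earlier center, and hence at least $\delta$ from $\mathcal I$. The reported signs are therefore correct for the final $\psi_j$.

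By (17), $u_j$ stays within $\delta$ of the center while a copy runs. There the corresponding bump equals 1 and has zero derivative. Different bumps have disjoint supports, and later bumps vanish near earlier queries. By induction, all answers agree with the final functions. Each final $\psi_i$ is locally a constant in $[-1,1]$ times a product of bumps, which gives the required derivative bounds.

The outermost adversary $\mathcal A_{k+1}$ acts in the same way, except that it keeps no interval and always reports $F'=-2$.

*Step 3: the initial gap.* Let $Y$ be the set of queried values of $u_{k+1}$, and let $Y^+$ be its 10-neighborhood. Choose a smooth $F'$ with values in $[-2,0]$, equal to $-2$ on $Y$ and to zero outside $Y^+$, with $|F''|\le1/2$. If $Y^+$ has measure at most $21J$, then

$$f(0)-\inf f\le42J+k\zeta\le\Delta.$$

For (i), let $\mathcal A_{k+1}$ answer $JN^k$ queries. At most $J$ of them are centers, and each other query adds at most $4\delta$ to the measure of $Y^+$. This measure is thus at most $20J+4\delta JN^k\le21J$.

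For (ii), take $k=1$ and answer $\lfloor J/(8\gamma\delta)\rfloor$ queries. By (16), each step increases $u_2$ by between $\frac32\eta_t$ and $\frac52\eta_t$. At a center of $\mathcal A_2$, including the first query, $\eta_t\le2B\zeta\le\delta$. If $\eta_t>3\delta$, the next query is such a center. Hence $\eta_t\le3\gamma\delta$ for all $t$. It follows that $Y\subset[0,J]$, so $Y^+$ has measure at most $21J$. Since $1/\delta\ge L^c$, the claim follows. ■

## VI. Conclusion

We have shown that scalar stepsizes can remove any fixed number of outlying Hessian eigenvalues from the complexity of gradient descent and gradient tracking, in any dimension and without convexity. For gradient descent, the price is one logarithmic factor per outlier. Deterministic gradient-based rules with bounded moves cannot pay less, and they pay a power of $L/\ell$ if their stepsizes may grow only geometrically.

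These are complexity results, and we report no experiments. The constants are very large and grow rapidly with $k$. The distributed version uses a common random seed, and we do not claim that its dependence on the network is optimal. Finding a practical rule with the same guarantee remains open.
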